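# The Sample Size Needed to Make a Multivariate Outlier Identification Rule Immune to Outliers

Claude

*Autonomous unpublished manuscript*

We call an outlier identifier immune if its estimates of location and covariance stay exactly the same when up to $k$ points of the $\delta$ outlier region are added to $n$ regular normal observations. We study affine equivariant identifiers as the dimension $p$ tends to infinity, with $\delta\le1/2$ and with $n$ and $1/\delta$ at most polynomial in $p$. The critical sample size is
$$p^2\big/\big(\sqrt{\log p}+\sqrt{\log(1/\delta)}\big)^2 .$$
If $n$ is smaller by a constant factor, every identifier can be changed by $o(p)$ outliers, with probability tending to 1. If $n$ is larger by a constant factor, some identifier is immune to $p$ outliers, with probability tending to 1. Enlarging the sample by the further factor $1/(1-\delta)$ gives immunity to any fixed proportion of outliers below one half.

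KEY WORDS: Affine equivariance; High dimension; Masking; Minimum covariance determinant; Outlier identification.

## 1. INTRODUCTION

A rule for identifying outliers has to be computed from data that contain them. Becker and Gather (1999) related the masking breakdown point of such a rule to the breakdown points of its estimators. With high-breakdown estimators, nearly half of the sample may be outlying before arbitrarily large outliers can go unnoticed. This bounds the influence of the outliers, but it does not remove it.

*Example 1.* Take the regular observations $-1.2,\,-.5,\,.1,\,.4,\,1.3$, and flag every point at least four median absolute deviations from the median. With two outliers at $-8$ and $-9$, the unflagged interval is $(-4.1,\,3.1)$. With the outliers at $8$ and $9$ it is $(-3.2,\,4.0)$, and the value $3.5$ is masked. A rule based on the three observations of smallest variance uses $-.5,\,.1,\,.4$ in both cases. But two points at $2.0$, just inside the $.05$ outlier region of $N(0,1)$, capture this rule as well.

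In the model of Becker and Gather, which goes back to Davies and Gather (1993), the added points must lie in the outlier region of the true distribution. One may therefore hope for an identifier that ignores them altogether, wherever they are placed. No protection against masking by these points could be stronger. We ask when this limit can be reached.

Estimators that give no weight to distant points are classical (Hampel 1974), and Rocke (1996) examined how poorly S estimators reject in high dimension. Becker and Gather (2001) compared identifiers by the largest outlier that they can miss. The closest work known to us is that of Cuesta-Albertos, Matrán, and Mayo-Iscar (2008). In fixed dimension, they obtained consistent estimators under contamination that avoids a central ellipsoid. In high dimension, a small fraction $\varepsilon$ of arbitrary points still permits errors of order $\sqrt{p/n}+\varepsilon$ in the mean and, in operator norm, in the covariance (e.g., Minasyan and Zhivotovskiy 2025). Chen and Cherapanamjeri (2023) studied the cost of affine equivariance for the error of robust mean estimation.

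In terms of estimation error, then, the effect of $p$ outliers can be made negligible as soon as $n/p\to\infty$. We show that for fixed $\delta$ an affine equivariant rule needs about $p^2/\log p$ observations to make the effect zero, and that this many suffice. We know of no earlier bound for this problem in growing dimension.

Section 2 defines immunity and the notion of an active observation. Section 3 gives the lower bound, an identifier that attains it, and the resulting thresholds. All proofs are in the Appendix.

## 2. IMMUNE OUTLIER IDENTIFIERS

Write $r^2=\chi^2_{p;1-\delta}$. A *$\delta$ outlier* with respect to $N(\mu,\Sigma)$ is a point $x\in\mathbb R^p$ with $(x-\mu)^T\Sigma^{-1}(x-\mu)>r^2$. An *outlier identifier* assigns to a sample of size $N$ the region
$$\mathrm{OR}=\{x:(x-m)^TS^{-1}(x-m)\ge c\}.$$
The constant $c>0$ may depend on $p$ and $N$. Usually it is the $1-\alpha$ quantile of the largest distance in a normal sample; its value plays no role here.

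The estimator $T=(m,S)$, with $S$ positive definite, is defined on all samples that affinely span $\mathbb R^p$. Throughout, it is assumed to be Borel measurable, invariant under permutations of the sample, and affine equivariant. Without equivariance, a constant would be immune.

Let the regular observations $x_1,\dots,x_n$, $n>p$, be iid $N(\mu,\Sigma)$. We say that $T$ is *$(k,\delta)$ immune* at this sample if
$$T(x_1,\dots,x_n,y_1,\dots,y_j)=T(x_1,\dots,x_n)\tag{1}$$
for all $j\le k$ and all $\delta$ outliers $y_1,\dots,y_j$. As in the definition of the masking breakdown point, the outliers may depend on the regular observations.

Let $\pi(T)$ be the probability of immunity. The event is the complement of an analytic set, hence measurable. By equivariance, $\pi(T)$ does not depend on $(\mu,\Sigma)$. At a sample where (1) holds, the masking breakdown point exceeds $k/(n+k)$.

The volume of $\mathbb R^p\setminus\mathrm{OR}$ is proportional to $v=(\det S)^{1/2}$. Call the observation $z_i$ of a sample *idle* if $v$ keeps its value when $z_i$ is replaced by almost any point of some neighborhood of $z_i$. Otherwise call it *active*.

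**Lemma 1.** At Lebesgue almost every sample of size $N>p$, at least $p+1$ observations are active.

No continuity of $T$ is needed for this. The proof uses the maps that fix a hyperplane, which are familiar from breakdown bounds (Davies 1987; Davies and Gather 2005).

## 3. RELATIONS BETWEEN SAMPLE SIZE, DIMENSION, AND IMMUNITY

From now on $p\to\infty$, and $n$, $k$, $\delta$, and $T$ may depend on $p$. We assume, for some constant $A$, that
$$p<n\le p^A,\qquad p^{-A}\le\delta\le1/2 .\tag{2}$$
Fix $\gamma\in(0,1)$ and $b\in[1,2)$, and put
$$\Lambda=\sqrt{(2-b)\log p}+\sqrt{\log(1/\delta)},\qquad n_b=p^2/\Lambda^2 .$$
The exponent $b$ measures how many observations the estimator is required to use. The main case is $b=1$, where Lemma 1 makes the requirement automatic.

**Theorem 1.** Assume (2), $n\le(1-\gamma)n_b$, and $kp^b/n\to\infty$. If $b>1$, assume also that $T$ has at least $p^b$ active observations at almost every sample of size at least $n$. Then $\pi(T)\to0$.

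The proof shows more. There is a number $j=o(p)$, $j\le k$, such that with probability tending to 1 even the volume of the unflagged region depends on where $j$ outliers are placed. Only the volume is used, so the result also covers equivariant unflagged regions of any shape whose volume is finite, positive, and measurable.

The idea is that the regular sample overstates the variance by a factor of about $1+2\sqrt{p/n}$ in many directions, and an equivariant rule cannot know which. An outlier in such a direction can look like a regular observation, even like one of the most central ones. Then it has the same chance of being active as any other observation.

The next theorem shows that the constant in Theorem 1 cannot be improved.

**Theorem 2.** Assume (2) and one of the following:

(i) $k\le\kappa n$ for a fixed $\kappa\in(0,1)$, and $(1-\delta)n\ge(1+\gamma)n_b$;

(ii) $k\le np^{-3/5}$, and $n\ge(1+\gamma)n_b$.

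Then the estimator $T=(m,S)$ constructed below satisfies $\pi(T)\to1$. For large $p$, it has at least $p^b$ active observations at almost every sample of size at least $n$. At the regular sample, $|\Sigma^{-1/2}(m-\mu)|$ and $\|\Sigma^{-1/2}S\Sigma^{-1/2}-\mathrm{Id}\|$ tend to 0 in probability.

Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. We write $\|\cdot\|_F$ for the Frobenius norm.

The construction first finds a set of trusted observations. This set may depend on the outliers, but it contains none of them, and it contains all very central regular observations. We then apply the minimum covariance determinant (MCD) estimator of Rousseeuw (1985) to the trusted set, with a small subset size.

*Notation.* Write $\tilde z=(1,z^T)^T$. Identify a pair $(m_M,S_M)$ of location and covariance with the moment matrix
$$M=\begin{pmatrix}1&m_M^T\\ m_M&S_M+m_Mm_M^T\end{pmatrix}.$$
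The squared Mahalanobis distance is then $d_M(z)=\tilde z^TM^{-1}\tilde z-1$. The moment matrix of points $z_i$ with weights $w_i$ is $\sum w_i\tilde z_i\tilde z_i^T/\sum w_i$. Put
$$L=e^{\sqrt{\log p}},\qquad h=\lceil p^bL\rceil,\qquad \tau=(1+\gamma/4)^{-1/2},\qquad \eta=\gamma/16 .$$
In case (i), let the function $g$ equal 1 up to $r^2-2\eta\sqrt p$, equal 0 from $r^2-\eta\sqrt p$ on, and be linear in between. In case (ii), let $g\equiv1$ and $\kappa=p^{-3/5}$. Finally, put
$$\omega=Eg(\chi^2_p),\qquad \beta=p-E[\chi_p^2\,g(\chi_p^2)]/\omega .$$

*Explanations.* Consider a sample $z_1,\dots,z_N$ and a *split* $\sigma:\{1,\dots,N\}\to\{1,2\}$. Given an index set $I$ and a positive definite moment matrix $M$, define:

- $v_i=M^{-1/2}\tilde z_i$;
- for $a=1,2$, the moment matrix $Q_a$ of the points $z_i$ with $i\in I$ and $\sigma(i)=a$, with weights $g(d_M(z_i))$;
- the moment matrix $R$ of the points $z_i$, $i\in I$, with weights $g(d_{Q_{3-\sigma(i)}}(z_i)-\beta)$.

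Call $(I,M)$ a *$\sigma$ explanation* if the following five conditions hold.

(E1) $|I|\ge N/(1+\kappa)$, and $d_M(z_i)>r^2$ for all $i\notin I$.

(E2) $\sum_{i\in I}(v_i^TBv_i-\operatorname{tr}B)^2\le L|I|\,\|B\|_F^2$ for all symmetric $B$.

(E3) For all $J\subseteq I$, the eigenvalues of $\sum_{i\in J}v_iv_i^T$ are at most $L(p+|J|)$. If $|J|\ge(1-\kappa)|I|/2$, they are at least $|J|/L$.

(E4) The empirical distribution function of $(d_M(z_i)-p)/\sqrt{2p}$, $i\in I$, is uniformly within $p^{-1/4}$ of the standard normal distribution function $\Phi$.

(E5) $Q_1$, $Q_2$, and $R$ exist and are positive definite, $S_R\le(1+2\tau\Lambda/\sqrt p)\,S_M$ in the semidefinite order, and $d_M(m_R)\le1$.

*The estimator.* Observation $i$ is *trusted* if, for more than half of the $2^N$ splits $\sigma$, every $\sigma$ explanation $(I,M)$ has $i\in I$. Among the $h$-subsets of trusted observations, select the one whose covariance matrix has the smallest determinant. In case of ties, take the union. If there is no such subset, or the selected set has singular covariance, select the whole sample. Let $T$ be the mean and covariance of the selected set.

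The selection is affine invariant and does not depend on the order of the data. It does not require knowledge of $n$. The proof compares two explanations through their common observations, an idea also used in the resilience method of Steinhardt, Charikar, and Valiant (2018).

Taking $b=1$ in both theorems gives the threshold.

**Corollary 1.** Assume (2). Suppose that $k=p$, or that $\delta\to0$ and $p\le k\le\kappa n$ for a fixed $\kappa<1$. If $\limsup n/n_1<1$, then $\pi(T)\to0$ for every $T$. If $\liminf n/n_1>1$, then $\pi(T)\to1$ for some $T$.

Thus, when $\delta\to0$, immunity to 49% of outliers needs asymptotically no more regular observations than immunity to $p$ outliers.

*Example 2.* Let $n\sim\lambda p^2/\log p$. For fixed $\delta$ and $k=p$, the critical value is $\lambda=1$. Becker and Gather also adjust the outlier region to the sample size, which corresponds to $\delta=1-(1-\alpha)^{1/n}$ with $\alpha$ fixed. Then $\log(1/\delta)\sim2\log p$, and for all $p\le k\le\kappa n$ the critical value is
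$$\lambda=(1+\sqrt2)^{-2}=3-2\sqrt2 .$$

Other values of $b$ show how much of the sample an immune rule can use.

**Corollary 2.** Let $\delta\le1/2$ be fixed, $k=p$, and $n\sim\lambda p^2/\log p$ with $\lambda>1$. Consider estimators with at least $p^b$ active observations at almost every sample of size at least $n$. If $1\le b<2-1/\lambda$, one of them has $\pi(T)\to1$. If $2-1/\lambda<b<2$, all of them have $\pi(T)\to0$.

These results concern exact equality in (1), and they are asymptotic in $p$. The estimator of Theorem 2 shows what is attainable; we claim neither efficiency nor a fast algorithm for it. One gap remains. When both $\delta$ and the proportion of outliers are fixed, our two bounds differ by the factor $1/(1-\delta)$, which is about $1.053$ for $\delta=.05$.

## APPENDIX: PROOFS

We take $\mu=0$ and $\Sigma=\mathrm{Id}$. "Whp" means with probability tending to 1. Constants $c$, $C$, and those in $O(\cdot)$ may depend on $A$, $b$, $\gamma$, and the fixed $\kappa$ of case (i). Note that $\Lambda$ has exact order $\sqrt{\log p}$, and that $L=p^{o(1)}$ eventually exceeds every power of $\log p$.

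Besides Gaussian concentration, Bernstein's inequality, and the Vapnik–Chervonenkis bound (see Vershynin 2018), we use four published facts.

(F1) For $u>0$, the events $\chi^2_\nu\ge\nu+2\sqrt{\nu u}+2u$ and $\chi^2_\nu\le\nu-2\sqrt{\nu u}$ each have probability at most $e^{-u}$ (Laurent and Massart 2000). In particular, whp $|x_i|^2=(1+o(1))p$ uniformly in $i\le n$.

(F2) For $0\le x=O(\sqrt{\log p})$, the events $\chi^2_p>p+x\sqrt{2p}$ and $\chi^2_p<p-x\sqrt{2p}$ each have probability $(1+o(1))\Phi(-x)$ (Cramér's theorem; Petrov 1975, chap. VIII). Hence
$$r^2=p+2\sqrt{p\log(1/\delta)}+O(\sqrt p).\tag{A.1}$$

(F3) If $G$ is an $n\times p$ standard normal matrix and $D$ is diagonal, then $E\|DG\|\le\|D\|_F+\|D\|\sqrt p$ (Gordon 1985).

(F4) Let $Y$ be a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $K$. Then $E\|Y\|\le2\|EY\|+K\log q$. If $EY=\mathrm{Id}+o(1)$ and $K\log(2q)\to0$, then whp $Y=\mathrm{Id}+o(1)$ in operator norm (Tropp 2015, thm. 5.1.1).

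### Proof of Lemma 1

Suppose that the claim fails. Then there are a set $J$ of $p$ indices, a radius $\rho>0$, and a set $\Omega$ of samples of positive measure, such that on $\Omega$ every observation $i\notin J$ is idle with the ball of radius $\rho$ as its neighborhood.

By Lebesgue's density theorem, there is a product of $N$ cubes, each of diameter less than $\rho$, in which $\Omega$ has relative measure greater than $1-1/N$. Draw a sample uniformly from this product, and redraw the observations outside $J$ one at a time. Each intermediate sample is uniform on the product. Hence, with positive probability, $v$ never changes.

Given $z_J$, the first and last samples are iid. It follows that for some affinely independent $z_J$ the function $v(z_J,\cdot)$ equals a constant $v_0>0$ on a set of positive measure.

Now stretch $\mathbb R^p$ by a factor $s>0$ away from the hyperplane through $z_J$. This fixes $z_J$ and multiplies $v$ by $s$. So $v(z_J,\cdot)$ takes each value $sv_0$ on a set of positive measure. Uncountably many such sets cannot be disjoint. ∎

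### Proof of Theorem 1

Put $j=\min\{k,\lceil np^{-b}\sqrt{\log p}\,\rceil\}$. Then $jp^b/n\to\infty$ and $j=o(p^{2-b})$; in particular $j=o(p)$. We couple a clean sample of size $n+j$ with an affine image of it that consists of $n$ regular observations and, whp, $j$ outliers.

*The coupling.* Let $x_1',\dots,x_n',y_1',\dots,y_j'$ be iid $N(0,\mathrm{Id})$. Let $m'$ and $S'$ be the sample mean and covariance of the $x_i'$, and put
$$U_i=S'^{-1/2}(x_i'-m'),\qquad V_i=S'^{-1/2}(y_i'-m').$$
For a normal sample, the standardized configuration $U=(U_1,\dots,U_n)$ is independent of $(m',S')$. Therefore it is independent of $V=(V_1,\dots,V_j)$. The span of $V$ is uniformly distributed among the $j$-dimensional subspaces.

Given $V$, choose $\Gamma$ uniformly among the orthogonal matrices whose first $j$ columns span this subspace. Then $\Gamma$ is Haar distributed. Independently, draw $m^*$ with the law of $m'$, and draw $\lambda_1\ge\dots\ge\lambda_p$ with the law of the eigenvalues of $S'$. Set $S^*=\Gamma\operatorname{diag}(\lambda_i)\Gamma^T$ and
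$$x_i=m^*+S^{*1/2}U_i,\qquad y_i=m^*+S^{*1/2}V_i .$$
The pair $(m^*,S^*)$ has the law of $(m',S')$ and is independent of $U$. Thus $x_1,\dots,x_n$ are exactly iid $N(0,\mathrm{Id})$. Moreover, $(x,y)$ is an affine image of $(x',y')$.

*The $y_i$ are outliers.* Each $|V_i|^2$ is distributed as $(1+1/n)(n-1)\chi^2_p/\chi^2_{n-p}$. Apply (F1) with $u=(2-b)\log p$, so that $je^{-u}\to0$. Since $2\sqrt{nu}\le p+nu/p$, the bound for the denominator is at most $n(1+3u/p)$. Hence whp
$$\min_i|V_i|^2\ge p-2\sqrt{(2-b)p\log p}-O(\log p).$$

If $p/n\to y\in(0,1]$, the spectral distribution of $S'$ has a limit with upper edge $(1+\sqrt y)^2$ (Marchenko and Pastur 1967). If $p/n\to0$, that of $\sqrt{n/p}\,(S'-\mathrm{Id})$ tends to the semicircle law on $[-2,2]$ (Bai and Yin 1988). Since $j=o(p)$, passing to subsequences gives $\lambda_j\ge1+(2-o(1))\sqrt{p/n}$ whp. By the assumption on $n$, there is thus a constant $\tau_1>1$ such that whp
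$$\lambda_j\ge1+2\tau_1\Lambda/\sqrt p .$$

Each $V_i$ lies in the span of the first $j$ eigenvectors of $S^*$. So $|y_i|\ge\sqrt{\lambda_j}\,|V_i|-|m^*|$, and whp $|m^*|\le2$. With (A.1) we obtain, whp,
$$\min_i|y_i|^2\ge r^2+2(\tau_1-1)\Lambda\sqrt p-O(\sqrt p)>r^2 .$$

*Counting active observations.* The outlier region is open. If $T$ is immune at $x$ and all $y_i$ are outliers, then the last $j$ observations of $(x,y)$ are idle. By equivariance, so are those of $(x',y')$.

The sample $(x',y')$ is exchangeable. It almost surely has at least $p^b$ active observations, by Lemma 1 or by assumption. Counting as in the leave-one-out bound for support vectors (Vapnik 1998), we get
$$\pi(T)\le\Big(1-\frac{p^b}{n+j}\Big)^j+o(1)\to0 .\qquad∎$$

### Proof of Theorem 2

In both cases $n\ge cp^2/\log p$, and so $h/n\le p^{b-2+o(1)}$. Call a regular observation *central* if
$$|x_i|^2\le p-2\sqrt{(2-b)p\log p}+(1-\tau)\Lambda\sqrt p .$$

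**Lemma 2.** Let $H$ be the almost surely unique $h$-subset of the regular sample with the smallest covariance determinant. Whp, its moment matrix is $\mathrm{Id}+o(1)$ in operator norm, and all its members are central.

**Lemma 3.** Whp the following holds simultaneously for all additions of at most $k$ $\delta$ outliers: no added point is trusted, and every central observation is trusted.

On the events of these lemmas, the trusted set always contains $H$ and is contained in the regular sample. The selected set is therefore $H$, whatever outliers are added, and also when none are. This proves immunity and consistency.

For fixed $p$ and $N$, conditions (E1)–(E5) are semialgebraic. In particular, (E4) only restricts order statistics to fixed intervals. By the Tarski–Seidenberg theorem, the selected index set is a semialgebraic function of the sample. It is thus Borel measurable and locally constant outside a null set. At almost every sample, the covariance determinant of the selected set is a nonconstant polynomial in each of its at least $h$ members, so these are active.

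It remains to prove the two lemmas. Both use the fact that, whp,
$$\Big\|\sum_{i\in J}\tilde x_i\tilde x_i^T\Big\|\le C(p+|J|\log n)\quad\text{for all }J\subseteq\{1,\dots,n\}.\tag{A.2}$$
This follows from (F3), Gaussian concentration, and a union bound over the at most $n^{|J|}$ sets of each size.

### Proof of Lemma 2

Let $\rho_1\le\dots\le\rho_n$ be the ordered values of $|x_i|^2$, and let $H_0$ index the $h$ smallest. Write $m_J$ and $S_J$ for the mean and covariance of a subset $J$, and put $\nu=h-1$.

*Step 1: The determinant is governed by the trace.* For a fixed $h$-subset $J$, Bartlett's decomposition gives
$$\nu(\operatorname{tr}S_J-\log\det S_J)=\text{const}+\chi^2_{p(p-1)/2}+\sum_{l=1}^p(Y_l-\nu\log Y_l),$$
with independent terms and $Y_l\sim\chi^2_{\nu-l+1}$.

For $|s|\le1/4$, put $a=(\nu-l+1)/2-s\nu$ and $t=1/2-s$. Up to a constant, the cumulant generating function of $Y_l-\nu\log Y_l$ is $\log\Gamma(a)-a\log t$, where $\Gamma$ is the gamma function. Since $(\log\Gamma)''(a)\le a^{-1}+a^{-2}$, its second derivative in $s$ is at most
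$$\frac{(a-\nu t)^2}{at^2}+\frac{\nu^2}{a^2}=\frac{(l-1)^2}{4at^2}+\frac{\nu^2}{a^2}=O(p).$$
For the whole sum, the second derivative is therefore $O(p^2)$. Thus the sum deviates from its mean by more than $C(p\sqrt u+u)$ with probability at most $2e^{-u}$.

Take $u=2h\log n$ and a union bound over $J$. Whp, all values $\operatorname{tr}S_J-\log\det S_J$ lie within $O(\sqrt{p\log n/L}+\log n)$ of one constant. By (F1) with the same $u$, all $|m_J|^2$ are $O(\log n)$. Since $\det S_H\le\det S_{H_0}$, we conclude that
$$\sum_{i\in H}|x_i|^2-\sum_{i\in H_0}|x_i|^2\le h\sqrt p\,L^{-1/3}.\tag{A.3}$$

*Step 2: $H$ nearly coincides with $H_0$.* Let $F$ be the $\chi^2_p$ distribution function, and put $q=\lceil h/\log^2p\rceil$. The $F(\rho_l)$ are uniform order statistics, so whp
$$F(\rho_h)\ge1/n,\qquad \log F(\rho_{h+q})-\log F(\rho_h)\ge\frac1{2\log^2p}.$$
By (F1) and (F2), $-\log F(\rho_h-\sqrt p)=O(\log p)$. Since $\log F$ is concave, its derivative to the right of $\rho_h$ is $O(\log p/\sqrt p)$. Hence $\rho_{h+q}-\rho_h\ge c\sqrt p/\log^3p$.

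If $|H\setminus H_0|\ge2q$, the left side of (A.3) would be at least $ch\sqrt p/\log^5p$, which is impossible for large $p$. So $|H\setminus H_0|<2q$.

Given the norms, the directions of the observations in $H_0$ are independent and uniform. As $h/(p\log p)\to\infty$, (F4) shows that their moment matrix is $\mathrm{Id}+o(1)$ whp. By (A.2), adding or removing $O(q)$ observations changes it by $o(1)$. The same conclusion therefore holds for $H$ and, uniformly in $i$, for $H\setminus\{i\}$.

Call an $(h-1)$-subset $J$ *round* if $|m_J|\le\zeta$ and $\|P_J-\mathrm{Id}\|\le\zeta$, where $P_J=\frac{h-1}{h-2}S_J^{-1}$. For some deterministic $\zeta\to0$, whp all sets $H\setminus\{i\}$, $i\in H$, are round.

*Step 3: Every member of $H$ is central.* We combine the usual exchange of one observation (see Butler, Davies, and Jhun 1993) with Gaussian concentration. Fix $i\ne l$ and define
$$f(x)=\min_J\,h\log\det S_{J\cup\{x\}},$$
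where $J$ ranges over the round sets containing neither $i$ nor $l$. Pairs for which there is no such set may be ignored. The function $f$ is independent of $(x_i,x_l)$.

By the rank-one update formula, each term in the minimum equals a constant plus
$$h\log\{1+(x-m_J)^TP_J(x-m_J)/h\}.$$
Comparing gradients shows that $e(x)=f(x)-h\log(1+|x|^2/h)$ is Lipschitz on the ball $|x|^2\le2p$, with constant $C(\zeta+p/h)\sqrt p=o(\sqrt p)$. Extend $e$ from this ball to $\mathbb R^p$ with the same constant. Gaussian concentration and a union bound over the pairs show that, whp,
$$|e(x_i)-e(x_l)|=o(\sqrt{p\log p})\quad\text{for all pairs }(i,l).$$

If $i\in H$ and $l\notin H$, then $f(x_i)=h\log\det S_H\le f(x_l)$. It follows that $|x_i|^2\le|x_l|^2+o(\sqrt{p\log p})$.

We can choose $l\notin H$ with $|x_l|^2\le\rho_{h+1}$. Whp $F(\rho_{h+1})\le2h/n\le p^{b-2+o(1)}$, so (F2) gives
$$\rho_{h+1}\le p-(2-o(1))\sqrt{(2-b)p\log p}.$$
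Thus every member of $H$ is central. ∎

### Proof of Lemma 3

Let $I$ index the regular observations, and give them a uniformly random split. Steps 1 and 2 establish properties that hold whp and involve only these observations and their split. Steps 3–7 are deterministic. They apply to every addition of at most $k$ outliers and every extension $\sigma$ of the split.

Write $\xi_i=\tilde z_i\tilde z_i^T-\mathrm{Id}$, with $z_i=x_i$ for $i\in I$. Write $x\lesssim y$ for $x\le CL^Cy$.

For large $p$ the $\chi^2_p$ density is at most $p^{-1/2}$. In case (i), this gives $\omega\ge1-\delta-2\eta\ge(1-\delta)(1-\gamma/4)$. In both cases, therefore,
$$\omega\ge3/8,\qquad \omega n\ge(1+\gamma/2)n_b,\qquad \beta=O(\sqrt p).$$

*Step 1: The pair $(I,\mathrm{Id})$ satisfies (E1)–(E4).* Condition (E1) holds by the model.

For (E2), note that $E(\operatorname{tr}B\xi_i)^2\le2\|B\|_F^2$, and that $\|\xi_i\|_F^2=O(p^2)$ when $|x_i|^2\le2p$. Apply (F4) to the tensor squares of the $\xi_i$, truncated to this event. The norm of their sum has expectation $O(n+p^2\log p)=o(nL)$, and Markov's inequality gives (E2).

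The upper bound in (E3) follows from (A.2). For the lower bound, choose a constant $s>0$ such that $P(|u^T\tilde x_1|\le s)\le(1-\kappa)/8$ for all unit vectors $u$. These slabs have Vapnik–Chervonenkis dimension $O(p)=o(n)$. Hence whp each contains at most $(1-\kappa)n/4$ observations, and the smallest eigenvalue in question is at least $s^2|J|/2$.

Condition (E4) follows from the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities.

*Step 2: Weighted moments of the regular sample.* Let $f(x)=g(d_Q(x)+s)$, where $s$ is any real number and $\|S_Q^{-1}\|,|m_Q|\le2$. Gaussian integration by parts gives
$$Ef(x)x=E\nabla f(x),\qquad Ef(x)(xx^T-\mathrm{Id})=E\nabla f(x)x^T .$$
Since $g$ has Lipschitz constant $O(p^{-1/2})$, testing against unit vectors yields $\|Ef(x_1)\xi_1\|=O(p^{-1/2})$.

Now let $f$ be such a function or a difference of two, and let $J\subseteq I$ be fixed. With probability at least $1-2e^{-p}$,
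$$\Big\|\sum_{i\in J}f(x_i)\xi_i\Big\|\le C\{np^{-1/2}+(Ef^2)^{1/4}\sqrt{np}+p\}.\tag{A.4}$$
Indeed, for a unit vector $u$, the Cauchy–Schwarz inequality bounds the $l$th absolute moment of $f(x_1)u^T\xi_1u$ by $(Ef^2)^{1/2}C^ll!$. Bernstein's inequality on a $1/4$-net of the sphere then gives (A.4).

Put $w_i=g(|x_i|^2)$ and $W=\sum_Iw_i$. Let $M^\circ$ be the moment matrix with these weights, and let $Q_a^\circ$ be the matrices $Q_a$ of the pair $(I,\mathrm{Id})$. Whp $W\sim\omega n$, and each half of the split has total weight $\sim\omega n/2$. We claim that whp
$$\|M^\circ-\mathrm{Id}\|,\ \|Q_a^\circ-\mathrm{Id}\|=O(\sqrt{\log p/p}),\qquad \operatorname{tr}\{(Q_a^\circ)^{-1}-\mathrm{Id}\}=\beta+O(\log p),\tag{A.5}$$
$$\Big\|\sum_Iw_ix_ix_i^T\Big\|\Big/W\le1+\frac{(2+o(1))\Lambda}{\sqrt{(1+\gamma/2)p}},\tag{A.6}$$
$$d_{M^\circ}(x_i)\le|x_i|^2+O(\sqrt p)\quad\text{for all }i\in I.\tag{A.7}$$

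The norm bounds in (A.5) follow from (A.4). The variables $w_i(|x_i|^2-p+\beta)$ have mean 0 and variance $O(p)$, so $\operatorname{tr}(Q_a^\circ-\mathrm{Id})=-\beta+o(1)$, and likewise for $M^\circ$. Expanding the inverse gives the trace formula.

For (A.6), condition on the norms $|x_i|$. Let $D$ be diagonal with entries $\sqrt{w_i}\,|x_i|/E\chi_p$. Whp $\|D\|\le1+o(1)$ and $\|D\|_F^2=W(1+O(p^{-1/2}))$. Multiply the directions $x_i/|x_i|$ by new independent $\chi_p$ radii. They then form the rows of a standard normal matrix $G$. By (F3) and Gaussian concentration,
$$E\big(\|DG\|-\|D\|_F-\|D\|\sqrt p\big)_+=O(1).$$
Averaging $DG$ over the new radii gives the matrix with rows $\sqrt{w_i}\,x_i^T$. By Jensen's and Markov's inequalities, its norm is whp at most $\|D\|_F+(1+o(1))\sqrt p$. Squaring and using $\omega n\ge(1+\gamma/2)n_b$ gives (A.6).

For (A.7), expand the inverse using (A.5):
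$$d_{M^\circ}(x_i)=|x_i|^2-W^{-1}\sum_{l\in I}w_l\,\tilde x_i^T\xi_l\tilde x_i+O(\log p).$$
The summand with $l=i$ is nonnegative. Given $x_i$ with $|x_i|^2\le2p$, the others are iid with mean $O(\sqrt p)$ and subexponential norm $O(p)$. Bernstein's inequality and a union bound over $i$ give (A.7).

Finally, whp, for $a=1,2$ and all $s\in p^{-1}\mathbb Z$ with $|s|\le p^{1/3}$,
$$\Big\|\sum_{i\in I,\ \sigma(i)=3-a}\{g(d_{Q_a^\circ}(x_i)-\beta+s)-w_i\}\,\xi_i\Big\|=O(np^{-1/2}).\tag{A.8}$$
To see this, condition on the split and on half $a$, and let $f$ be the expression in braces as a function of $x_i$. By (A.5),
$$Ef^2\le Cp^{-1}E\{d_{Q_a^\circ}(x)-|x|^2-\beta+s\}^2=O(p^{-1/3}).$$
Now apply (A.4) to each of the $O(p^{4/3})$ values of $s$.

*Step 3: A first comparison with another pair.* Let $(I',M')$ be any pair satisfying (E1)–(E4), with associated matrices $Q_a'$ and $R'$. The aim of Steps 3–6 is to show that
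$$\|R'-M^\circ\|=O(p^{-1/2}).\tag{A.9}$$

By (E1), the set $J=I\cap I'$ has at least $(1-\kappa)N/2$ elements. Let $K$ be its unweighted moment matrix. By (E3), both $K$ and $M'^{-1/2}KM'^{-1/2}$ have their eigenvalues in $[1/L,2L]$. Thus $\|M'\|,\|M'^{-1}\|\le2L^2$. By (E2) and the Cauchy–Schwarz inequality, both matrices are also within Frobenius distance $\lesssim1$ of $\mathrm{Id}$. With $B'=M'^{-1}-\mathrm{Id}$, we obtain
$$\|M'-\mathrm{Id}\|_F\lesssim1,\qquad\|B'\|_F\lesssim1 .$$

In particular, $|\operatorname{tr}(BM')-\operatorname{tr}B|\lesssim\|B\|_F$ for all symmetric $B$. So (E2) for the two pairs gives
$$\sum_{I\cup I'}(\tilde z_i^TB\tilde z_i-\operatorname{tr}B)^2\lesssim n\|B\|_F^2.\tag{A.10}$$
For coefficients $c_i\in[-1,1]$, we also have
$$\Big\|\sum_{I\cup I'}c_i\xi_i\Big\|_F\lesssim\Big(n\sum c_i^2\Big)^{1/2},\qquad \Big\|\sum_{I\cup I'}c_i\xi_i\Big\|\lesssim p+\sum|c_i|.\tag{A.11}$$
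The first bound is dual to (A.10). The second follows by applying (E3) to the sets $\{i:|c_i|>s\}$ and integrating over $s\in(0,1)$.

In case (ii), $R'$ and $M^\circ$ are the unweighted moment matrices of $I'$ and $I$. These sets differ in $O(np^{-3/5})$ elements, so (A.9) follows from (A.5) and (A.11). Steps 4–6 treat case (i).

*Step 4: The trace of $B'$ is $O(p^{1/4})$.* Put
$$e_i=\frac{|z_i|^2-p}{\sqrt{2p}},\qquad e_i'=\frac{d_{M'}(z_i)-p}{\sqrt{2p}},\qquad\theta=\frac{\operatorname{tr}B'}{\sqrt{2p}} .$$
By (A.10), $|e_i'-e_i-\theta|\le p^{-1/4}$ for all $i\in I\cup I'$, apart from $\lesssim np^{-1/2}$ exceptions. By (E4) and the size of $J$, some nonexceptional $i\in J$ has $|e_i|,|e_i'|\le C$. Hence $|\theta|\le C_1$ for a constant $C_1$.

Since $\delta\le1/2$, we have $r^2\ge p-\sqrt{2p}$. Let $s\le s_0:=-C_1-2$. By (E1), every index with $e_i\le s$ lies in $I$, and every index with $e_i'\le s+\theta+p^{-1/4}$ lies in $I'$. Counting these indices with (E4) gives
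$$n\Phi(s)=|I'|\,\Phi(s+\theta)+O(np^{-1/4}).$$
Use this at $s_0$ and $s_0-1$, and take the ratio. For $\psi(s)=\log\Phi(s)-\log\Phi(s-1)$, we get $\psi(s_0+\theta)-\psi(s_0)=O(p^{-1/4})$. The derivative $\psi'$ is continuous and strictly negative, because $(\log\Phi)''<0$. Therefore $\theta=O(p^{-1/4})$, as claimed.

*Step 5: The matrices $Q_a'$.* The weights $g(|z_i|^2)$ and $g(d_{M'}(z_i))$ vanish outside $I$ and $I'$, respectively. By (A.10) and Step 4, the sum of their squared differences is at most
$$Cp^{-1}\sum_{I\cup I'}(\tilde z_i^TB'\tilde z_i)^2\lesssim np^{-1/2}.$$
In each half of the split, the total weights therefore differ by $\lesssim np^{-1/4}$. The normalized weight vectors differ by $\lesssim n^{-1/2}p^{-1/4}$ in Euclidean norm. By (A.11), $\|Q_a'-Q_a^\circ\|_F\lesssim p^{-1/4}$, so $Q_a'$ is positive definite.

Put $\Delta_a=Q_a'^{-1}-(Q_a^\circ)^{-1}$ and $B_a=Q_a'^{-1}-\mathrm{Id}$. Together with (A.5), we obtain
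$$\|\Delta_a\|_F\lesssim p^{-1/4},\quad|\operatorname{tr}\Delta_a|\lesssim p^{1/4},\quad\|B_a\|_F\lesssim1,\quad|\operatorname{tr}B_a-\beta|\lesssim p^{1/4}.\tag{A.12}$$

*Step 6: The matrix $R'$.* For $i\in I\cup I'$, write $a=3-\sigma(i)$ and $u_i=g(d_{Q_a'}(z_i)-\beta)$.

Suppose that $i$ lies in exactly one of $I$ and $I'$, and that $u_i>0$. Then $d_{Q_a'}(z_i)-\beta<r^2-\eta\sqrt p$, whereas $|z_i|^2>r^2$ or $d_{M'}(z_i)>r^2$. Hence
$$\tilde z_i^TB\tilde z_i-\beta<-\eta\sqrt p\quad\text{for }B=B_a\text{ or }B=B_a-B'.$$
Both matrices have trace $\beta+o(\sqrt p)$ and Frobenius norm $\lesssim1$. By (A.10), there are only $\lesssim n/p$ such indices.

Let $s_a$ be a point of $p^{-1}\mathbb Z$ nearest to $\operatorname{tr}\Delta_a$. Then $|s_a|\le p^{1/3}$ for large $p$. The Lipschitz property of $g$, (A.10), and (A.12) give
$$\sum_I|u_i-g(d_{Q_a^\circ}(x_i)-\beta+s_a)|\lesssim np^{-3/4},\qquad\sum_I|u_i-w_i|\lesssim np^{-1/4}.$$
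Combining these facts with (A.8) and the second bound of (A.11), we find
$$\Big\|\sum_{I'}u_i\xi_i-W(M^\circ-\mathrm{Id})\Big\|=O(np^{-1/2}),\qquad\Big|\sum_{I'}u_i-W\Big|\lesssim np^{-1/4}.$$
Since $R'-\mathrm{Id}=\sum_{I'}u_i\xi_i/\sum_{I'}u_i$, these bounds and (A.5) prove (A.9).

*Step 7: The explanations.* First apply (A.9) to the pair $(I,\mathrm{Id})$ itself. The matrix $S_R$ is dominated by the lower right block of $R$. By (A.6) and $\tau>(1+\gamma/2)^{-1/2}$, we get $\|S_R\|\le1+2\tau\Lambda/\sqrt p$ for large $p$. Also $|m_R|\le\|R-\mathrm{Id}\|=o(1)$. So (E5) holds, and $(I,\mathrm{Id})$ is a $\sigma$ explanation that omits every added point.

Now let $(I',M')$ be any $\sigma$ explanation, and let $x_i$ be central. By (A.7) and (A.9), $d_{R'}(x_i)\le|x_i|^2+O(\sqrt p)$. By (E5) and the triangle inequality,
$$d_{M'}(x_i)\le\Big\{\sqrt{(1+2\tau\Lambda/\sqrt p)\,d_{R'}(x_i)}+1\Big\}^2\le|x_i|^2+2\tau\Lambda\sqrt p+O(\sqrt p).$$
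By centrality and (A.1), the right side is at most
$$r^2-(1-\tau)\Lambda\sqrt p+O(\sqrt p)<r^2 .$$
So (E1) forces $i\in I'$.

*Step 8: The vote.* The properties in Steps 1 and 2 hold whp for the regular sample and its random split. By Markov's inequality, whp the regular sample has them for more than half of its splits. Each of these splits has the same number of extensions to a contaminated sample. Step 7 therefore applies to more than half of all splits, whatever outliers have been added. Hence no added point is trusted, and every central observation is. ∎
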